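# Characterizing Merging Operators in Possibilistic Logic: The Postulates Determine Leximin Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging uncertain information from several sources is a central problem in knowledge representation, and merging operators are usually assessed against rationality postulates. Qi, Du, Liu and Bell proposed ten postulates for merging possibilistic knowledge bases into a classical one. They stated that their lexicographic operator satisfies all ten, and left a representation theorem open. In this paper, we give such a theorem. We assume consistent sources and at least two propositional symbols, and in the fairness postulate we treat formulas from different sources as distinct. We show that every operator satisfying the ten postulates coincides with *leximin* aggregation whenever the formulas of the greatest weight on the scale are jointly consistent with the integrity constraints. The postulates have exactly one solution if and only if the scale has no greatest weight, and one more postulate gives uniqueness on every scale. These results follow from a representation by sums in ordered abelian groups, which also yields an exact axiomatization of the original operator. On every scale with at least two weights, that operator violates the tenth postulate, and the ten postulates become unsatisfiable if shared formulas are identified. Finally, with rational weights, inference is $\Delta_2^p$-hard for every solution of the postulates.

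## 1 Introduction

Belief merging aims at extracting one coherent view from sources that may contradict each other. When the sources are uncertain, possibilistic logic [6] is a natural setting, since it attaches a degree of certainty to each formula. Many merging operators have been defined in this logic, usually by combining the possibility distributions of the sources pointwise [2, 3, 7].

Qi, Du, Liu and Bell [18] studied operators that return a classical knowledge base. They introduced ten postulates (P1)–(P10), nine of which extend the postulates for propositional merging of [12]. They also defined an operator $\Delta^{Lex}$, which compares interpretations by their best possibility degrees first. Their main result (Proposition 1 of [18]) states that $\Delta^{Lex}$ satisfies (P1)–(P10). A statement of this kind does not tell us which other operators do so, and a representation theorem is listed there as future work.

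One might expect a large family of solutions, as in the propositional case. The postulates do not require the comparison of two interpretations to depend only on their possibility degrees, nor do they require all interpretations to be treated alike.

In this paper, we show that both properties are forced, except at the greatest weight of the scale. Call a formula *hard* if it carries that weight. Under the conventions of Sections 2 and 3.2 (consistent sources, at least two symbols, and formulas of different sources kept distinct in (P9)), we obtain the following results.

1. The operators that minimize a sum of strictly increasing penalties in an ordered abelian group are exactly those satisfying (P1)–(P9), the one-source case of (P10), and a postulate on a single hard formula (Theorem 1).
2. We characterize the solutions of (P1)–(P10). All of them agree with the leximin operator, which compares worst degrees first, unless the hard formulas conflict with the constraints or with each other. The solution is unique exactly when the scale has no greatest weight (Theorem 2).
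3. We axiomatize $\Delta^{Lex}$ exactly. It satisfies (P1)–(P9), but on any scale with two or more weights it violates (P10), so Proposition 1 of [18] needs correction (Theorem 3).

The paper is organized as follows. Section 2 recalls possibilistic logic. Section 3 defines the operators, proves the characterizations and considers complexity. Section 4 gives syntactical counterparts, and Section 5 treats the propositional case. We discuss related work in Section 6 and conclude in Section 7.

## 2 Preliminaries on Possibilistic Logic

We fix a finite set of at least two propositional symbols. Its interpretations $x,y,z,\dots$ form the set $\Omega$. For $X\subseteq\Omega$, $\varphi_X$ is a formula with $Mod(\varphi_X)=X$. A finite set of formulas is identified with its conjunction.

A *scale* is a nonempty set $S\subseteq(0,1]$ of admissible weights, and $L=S\cup\{0\}$ is the set of *levels*. If $S$ has a greatest element, we denote it by $t$ and call the formulas of weight $t$ *hard*. Otherwise no formula is hard. For example, $t=1$ for $S=(0,1]$, whereas $S=(0,1)$ has no greatest element.

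A *possibilistic knowledge base* (or *base*) $B$ is a finite set of pairs $(\phi,a)$ with $a\in S$. We write $B^*$ for the set of its formulas, and $B_{\ge a}$ and $B_{>a}$ for those of weight at least $a$ and greater than $a$. Models of $B$ are models of $B^*$. **Every base to be merged is assumed consistent.** A *profile* $\mathcal E=\{B_1,\dots,B_n\}$ is a nonempty finite multi-set of bases. We write $\sqcup$ for multi-set union and $\bigwedge\mathcal E$ for $\bigwedge_iB_i^*$.

Instead of the possibility distribution $\pi_B$, we use
$$\kappa_B(x)=1-\pi_B(x)=\max\bigl(\{0\}\cup\{a\mid(\phi,a)\in B,\ x\not\models\phi\}\bigr),$$
and we abbreviate $\kappa_{B_i}$ to $\kappa_i$. Every function $\kappa:\Omega\to L$ that takes the value $0$ arises in this way, from the base $\{(\neg\varphi_{\{x\}},\kappa(x))\mid\kappa(x)>0\}$. Two bases are equivalent ($\equiv_s$) iff they have the same function $\kappa$. Two profiles are equivalent iff their bases can be matched in equivalent pairs.

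The necessity degree of $\mu$ is $N_B(\mu)=\min\{\kappa_B(x)\mid x\not\models\mu\}$, with $N_B(\mu)=1$ for valid $\mu$. For $a>0$, the possibilistic consequence $B\vdash_\pi(\mu,a)$ of [18] holds iff $N_B(\mu)=a$. Note that $N_B(\mu)>0$ iff $B^*\vdash\mu$.

Finally, $Inc_\mu(\mathcal E)$ is the inconsistency degree of $B_1\cup\dots\cup B_n\cup\{(\mu,1)\}$. For consistent $\mu$,
$$Inc_\mu(\mathcal E)=\min_{x\models\mu}\ \max_i\kappa_i(x).\tag{1}$$

## 3 Merging Operators in Possibilistic Logic and Their Characterization

A *merging operator* maps a profile $\mathcal E$ and a formula $\mu$, the integrity constraint, to a classical knowledge base $\Delta_\mu(\mathcal E)$. We identify operators whose results are always equivalent.

### 3.1 Definition

An *assignment* gives each profile a total preorder $\preceq_{\mathcal E}$ on $\Omega$, with strict part $\prec_{\mathcal E}$ and indifference $\simeq_{\mathcal E}$. It *induces* the operator with $Mod(\Delta_\mu(\mathcal E))=\min(Mod(\mu),\preceq_{\mathcal E})$.

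**Definition 1** *To compare $x$ and $y$, cancel the common entries of the multi-sets $\{\kappa_i(x)\}_i$ and $\{\kappa_i(y)\}_i$, counting multiplicities. If nothing remains, $x$ and $y$ are tied. Otherwise:*

- *the leximin operator $\Delta^{Lmin}$ prefers the interpretation whose largest remaining entry is smaller;*
- *the operator $\Delta^{Lex}$ prefers the interpretation whose smallest remaining entry is smaller.*

The second rule is the same as sorting the possibility degrees in decreasing order and maximizing lexicographically, so it is the operator of [18]. The first rule sorts them in increasing order instead.

**Definition 2** *A valuation is a strictly increasing map $f:L\to G$ with $f(0)=0$, where $G$ is a totally ordered abelian group. The operator $\Delta^f$ selects the models $x$ of $\mu$ that minimize $\sum_if(\kappa_i(x))$. Such operators are called additive.*

Both operators of Definition 1 are additive. Let $G$ be the free abelian group with basis $(u_a)_{a\in L}$. For $\Delta^{Lmin}$, take $f(a)=u_a-u_0$, and call an element positive if its nonzero coefficient of largest index is positive. For $\Delta^{Lex}$, take $f(a)=u_0-u_a$ and use the smallest index.

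**Example 1** *Let $a<b$ be weights, let $\mu=\top$, and let*
$$B_1=\{(p,b),(\neg q,a)\},\qquad B_2=\{(q,b),(\neg p,a)\}.$$

| $pq$ | $\kappa_1$ | $\kappa_2$ | selected by |
|---|---|---|---|
| 11 | $a$ | $a$ | $\Delta^{Lmin}$ |
| 10 | $0$ | $b$ | $\Delta^{Lex}$ |
| 01 | $b$ | $0$ | $\Delta^{Lex}$ |
| 00 | $b$ | $b$ | neither |

Table 1: The two lexicographic operators

*The inconsistency degree is $a$, and the formulas of greater weight are $p$ and $q$. By Table 1, $\Delta^{Lmin}$ returns $p\wedge q$, whereas the result of $\Delta^{Lex}$ contradicts $p\wedge q$.*

### 3.2 Logical properties

We recall the postulates of [18]. A *conflict set* of $B_1,B_2$ w.r.t. $\mu$ is an inclusion-minimal $C\subseteq B_1\cup B_2$ such that $C^*\wedge\mu$ is inconsistent. Its degree $\mathsf{Deg}_{B_i}(C)$ is the least weight in $C\cap B_i$, or $1$ if this set is empty. The bases are *equally prioritized* w.r.t. $\mu$ if $\mathsf{Deg}_{B_1}(C)=\mathsf{Deg}_{B_2}(C)$ for every conflict set $C$.

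**(P1)** $\Delta_\mu(\mathcal E)\vdash\mu$.

**(P2)** $\Delta_\mu(\mathcal E)$ is consistent whenever $\mu$ is.

**(P3)** $\Delta_\mu(\mathcal E)\equiv\bigwedge\mathcal E\wedge\mu$ whenever the latter is consistent.

**(P4)** Equivalent profiles and equivalent constraints give equivalent results.

**(P5)** $\Delta_\mu(\mathcal E)\wedge\Delta_\mu(\mathcal F)\vdash\Delta_\mu(\mathcal E\sqcup\mathcal F)$.

**(P6)** The converse of (P5) holds whenever its left side is consistent.

**(P7)** $\Delta_{\mu_1}(\mathcal E)\wedge\mu_2\vdash\Delta_{\mu_1\wedge\mu_2}(\mathcal E)$.

**(P8)** The converse of (P7) holds whenever its left side is consistent.

**(P9)** Suppose $B_1,B_2$ are disjoint and equally prioritized w.r.t. $\mu$, and $N_{B_1}(\mu)=N_{B_2}(\mu)>0$. Then $\Delta_\mu(\{B_1,B_2\})$ is consistent with $B_1^*$ iff it is consistent with $B_2^*$.

**(P10)** $\Delta_\mu(\mathcal E)\vdash\phi$ for every $(\phi,a)\in\bigcup_iB_i$ with $a>Inc_\mu(\mathcal E)$.

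The word "disjoint" does not occur in [18]. It amounts to labelling each formula with its source, since bases can be made disjoint by rewriting formulas equivalently. We write **(P9°)** for the stronger version without this word. Proposition 3 shows that (P9°) is untenable.

We also consider four further postulates.

**(Sing)** (P10) holds for profiles consisting of one base.

**(Hard)** If $\phi$ has exactly one model and $\phi\wedge\mu$ is inconsistent, then merging the single base $\{(\phi,t)\}$ under $\mu$ gives $\mu$. This is void if $S$ has no greatest element.

**(Disj)** For $a\in L$, if $\bigvee_i(B_i)_{>a}$ is consistent with $\mu$, then $\Delta_\mu(\mathcal E)\vdash\bigvee_i(B_i)_{>a}$.

**(Maj)** For all $\mathcal E,\mathcal F,\mu$ there is $k\ge1$ with $\Delta_\mu(\mathcal E\sqcup\mathcal F^k)\vdash\Delta_\mu(\mathcal F)$, where $\mathcal F^k$ consists of $k$ copies of $\mathcal F$.

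(Sing) asks that a lone source's priorities be respected. (Hard) says that a single fully specified hard belief, once refuted, gives no further guidance. (Disj) is a weighted form of the disjunction postulate of [8], and (Maj) is the majority postulate of [12].

For an operator induced by an assignment, equation (1) and constraints with two models show that (P10) and (Disj) are equivalent, respectively, to
$$\max_i\kappa_i(x)<\max_i\kappa_i(y)\ \Longrightarrow\ x\prec_{\mathcal E}y,\tag{2}$$
$$\min_i\kappa_i(x)<\min_i\kappa_i(y)\ \Longrightarrow\ x\prec_{\mathcal E}y.\tag{3}$$
(Sing) is the case $n=1$ of either condition.

We first remove the syntax from (P9).

**Definition 3** *The triple $(B_1,B_2,\mu)$ is balanced at $\alpha\in L$ if $\mu$ has models $x_1$ and $x_2$ at which $(\kappa_1,\kappa_2)$ equals $(0,\alpha)$ and $(\alpha,0)$ respectively, and $\max(\kappa_1,\kappa_2)\ge\alpha$ at every model of $\mu$.*

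**Lemma 1** *Suppose $B_1^*\vdash\mu$ and $B_2^*\vdash\mu$.*

*(i) If $B_1,B_2$ are disjoint and equally prioritized w.r.t. $\mu$, then $(B_1,B_2,\mu)$ is balanced at some level.*

*(ii) If $(B_1,B_2,\mu)$ is balanced at $\alpha>0$, then there are disjoint bases $B_1'\equiv_sB_1$ and $B_2'\equiv_sB_2$ that are equally prioritized w.r.t. $\mu$.*

**Proof.** (i) If there is no conflict set, take $\alpha=0$. Otherwise every conflict set meets both bases, because each base is consistent with $\mu$. Let $\alpha$ be the largest degree of a conflict set. All weights in a conflict set of degree $\alpha$ are at least $\alpha$, so $\max(\kappa_1,\kappa_2)\ge\alpha$ on $Mod(\mu)$.

The set $B_1\cup\{(\phi,a)\in B_2\mid a>\alpha\}$ contains no conflict set $C$, since disjointness would give $\mathsf{Deg}_{B_2}(C)>\alpha$. Hence some model $x_1$ of $\mu$ has $\kappa_1(x_1)=0$ and $\kappa_2(x_1)\le\alpha$, and the last inequality must be an equality. We obtain $x_2$ symmetrically.

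(ii) Let $\psi_i$ have the models $\{x\mid\kappa_i(x)<\alpha\}$, and put
$$B_i'=\{(\psi_i,\alpha)\}\cup\{(\neg\varphi_{\{x\}},\kappa_i(x))\mid\kappa_i(x)\notin\{0,\alpha\}\},$$
rewriting formulas to make the two bases disjoint. Then $\kappa_{B_i'}=\kappa_i$. In $B_1'\cup B_2'$, the interpretation $x_1$ falsifies only $(\psi_2,\alpha)$, and $x_2$ falsifies only $(\psi_1,\alpha)$. So every conflict set contains both. As $\psi_1\wedge\psi_2\wedge\mu$ is inconsistent, these two form the only conflict set, and both of its degrees are $\alpha$. ∎

The next proposition extends the representation theorem of [12]. Apart from (A4), its proof is the standard one.

**Proposition 1** *An operator satisfies (P1)–(P9) iff it is induced by an assignment such that:*

**(A1)** *equivalent profiles receive the same preorder;*

**(A2)** *if $\bigwedge\mathcal E$ is consistent, its models are exactly the $\preceq_{\mathcal E}$-minimal interpretations;*

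**(A3)** *$x\preceq_{\mathcal E}y$ and $x\preceq_{\mathcal F}y$ imply $x\preceq_{\mathcal E\sqcup\mathcal F}y$, strictly if one of the premises is strict;*

**(A4)** *if $N_{B_1}(\mu)=N_{B_2}(\mu)>0$ and $(B_1,B_2,\mu)$ is balanced at $\alpha>0$, then $\min(Mod(\mu),\preceq_{\{B_1,B_2\}})$ contains a model of $B_1$ iff it contains a model of $B_2$.*

**Proof.** Assume (P1)–(P9), fix $\mathcal E$, and put $c(X)=Mod(\Delta_{\varphi_X}(\mathcal E))$. For nonempty $X$, this is a nonempty subset of $X$. By (P4), (P7) and (P8), we have $c(Y)=c(X)\cap Y$ whenever $Y\subseteq X$ meets $c(X)$.

Define $x\preceq_{\mathcal E}y$ iff $x\in c(\{x,y\})$. This relation is total. For $x,y\in X$, the preceding identity gives two facts: $x\in c(X)$ implies $x\preceq_{\mathcal E}y$; and $y\in c(X)$ together with $x\preceq_{\mathcal E}y$ implies $x\in c(X)$. Taking $X=\{x,y,z\}$, we see that $x\preceq_{\mathcal E}y\preceq_{\mathcal E}z$ forces $x\in c(X)$, so the relation is transitive. The same two facts give $c(X)=\min(X,\preceq_{\mathcal E})$.

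Now (A1) follows from (P4), and (A2) from (P3) with $\mu=\top$. (A3) follows from (P5) and (P6) with $\mu=\varphi_{\{x,y\}}$. (A4) follows from (P9), (P4) and Lemma 1(ii).

Conversely, an induced operator satisfies (P1), (P2), (P7) and (P8). Conditions (A1), (A2) and (A3) give (P4), (P3) and (P5)–(P6), respectively. Under the hypotheses of (P9), the triple is balanced at some $\alpha$ by Lemma 1(i). The conclusion follows from (A4) if $\alpha>0$, and from (P3) if $\alpha=0$. ∎

We say that $\mathcal F$ *ties* $x$ and $y$ if $x\simeq_{\mathcal F}y$. Condition (A3) implies the following cancellation rule.

**(C)** If $\mathcal F$ ties $x$ and $y$, then $\mathcal E$ and $\mathcal E\sqcup\mathcal F$ order $x$ and $y$ in the same way.

**Proposition 2** *Every additive operator satisfies (P1)–(P9), (Sing) and (Hard).*

**Proof.** Conditions (A1)–(A3), (Sing) and (Hard) are immediate from Definition 2. If $(B_1,B_2,\mu)$ is balanced at $\alpha$, then every model of $\mu$ has total penalty at least $f(\alpha)$. Both $x_1$ and $x_2$ attain this value, so (A4) holds. ∎

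### 3.3 Representation theorems

We now prove the converse. Until the end of the proof of Theorem 1, let $\Delta$ satisfy (P1)–(P9) and (Sing), and let $\preceq$ be its assignment.

Put $R=L$ if $\Delta$ satisfies (Hard), and $R=L\setminus\{t\}$ otherwise. For $x\ne y$, the *type* of $B$ on $(x,y)$ is $(\kappa_B(x),\kappa_B(y))$. A profile is *regular* on $(x,y)$ if the types of all its bases lie in $R\times R$. Since $|\Omega|\ge3$, every type is realized by a consistent base.

The main step is the following lemma.

**Lemma 2** *If $\mathcal E$ is regular on $(x,y)$ and the multi-sets $\{\kappa_i(x)\}_i$ and $\{\kappa_i(y)\}_i$ are equal, then $\mathcal E$ ties $x$ and $y$.*

**Proof.** Below, $a$ and $c$ are nonzero elements of $R$. Each step is proved for all pairs of distinct interpretations.

*Step 1: if $B$ has type $(0,a)$ and $B'$ has type $(a,0)$ on $(x,y)$, then $\{B,B'\}$ ties $x$ and $y$.*

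Choose a weight $b>a$ if there is one. Otherwise put $b=a$; in this case $a=t\in R$, so (Hard) holds. Let $T_y$ be a base with value $0$ at $y$, value $a$ at $x$, and value $b$ elsewhere. Define $T_x$ by exchanging $x$ and $y$.

Let $z\notin\{x,y\}$. Then $x\preceq_{\{B\}}z$ by (A2). Also $x\preceq_{\{T_y\}}z$, by (Sing) if $b>a$ and by (Hard) if $b=a$. So $x\preceq_{\{B,T_y\}}z$ by (A3). Consequently, at least one of $x,y$ is minimal in $\Omega$ for $\{B,T_y\}$.

The triple $(B,T_y,\top)$ is balanced at $a$, and both necessity degrees of $\top$ are $1$, so (A4) applies. If $x$ is minimal, then so is the unique model $y$ of $T_y$. If $y$ is minimal, then so is some model $z$ of $B$. Here $z\ne y$, so $x\preceq_{\{B,T_y\}}z$, and $x$ is minimal too. Thus $\{B,T_y\}$ ties $x$ and $y$.

By the same argument, $\{B',T_x\}$ and $\{T_x,T_y\}$ tie them. Hence $\{B,B',T_x,T_y\}$ ties them, and (C) removes $\{T_x,T_y\}$.

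*Step 2: a base $B$ of type $(a,a)$ on $(x,y)$ ties $x$ and $y$.*

Let $z$ be a model of $B$, so that $z\notin\{x,y\}$, and let $W=\{(\neg\varphi_{\{z\}},a)\}$. On each of $(x,z)$ and $(y,z)$, the base $B$ has type $(a,0)$ and $W$ has type $(0,a)$. By Step 1 and transitivity, $\{B,W\}$ ties $x$ and $y$. By (A2), so does $\{W\}$. Now apply (C).

*Step 3: if $B$ has type $(a,c)$ on $(x,y)$, then $\{B,U,V\}$ ties $x$ and $y$, where $U=\{(\varphi_{\{x\}},a)\}$ and $V=\{(\varphi_{\{y\}},c)\}$.*

Again let $z$ be a model of $B$. The types are as follows.

| pair | $B$ | $U$ | $V$ |
|---|---|---|---|
| $(x,z)$ | $(a,0)$ | $(0,a)$ | $(c,c)$ |
| $(y,z)$ | $(c,0)$ | $(a,a)$ | $(0,c)$ |

By Steps 1 and 2 and (A3), the profile ties each of $x$ and $y$ with $z$, and hence ties $x$ with $y$.

*Step 4: the general case.*

Let $B\in\mathcal E$ have type $(a,c)$ on $(x,y)$. Take $U,V$ as in Step 3; their types on $(x,y)$ are $(0,a)$ and $(c,0)$. Take bases $U',V'$ of types $(a,0)$ and $(0,c)$. Add $\{U,U'\}$ and $\{V,V'\}$ to $\mathcal E$, and then remove $\{B,U,V\}$. By Steps 1 and 3 and (C), the order of $x$ and $y$ is unchanged.

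This replaces $B$ by $U',V'$ and preserves the nonzero entries of both multi-sets. After all such replacements, the profile splits into bases of type $(0,0)$ and pairs of bases of types $(a,0),(0,a)$. Each part ties $x$ and $y$, by (A2) or Step 1. Hence so does $\mathcal E$. ∎

**Theorem 1**

*(a) An operator satisfies (P1)–(P9), (Sing) and (Hard) iff it is additive.*

*(b) If $\Delta$ satisfies (P1)–(P9) and (Sing), there is a valuation $f$ such that $\Delta_\mu(\mathcal E)\equiv\Delta^f_\mu(\mathcal E)$ whenever $\mu$ entails all hard formulas of $\mathcal E$.*

**Proof.** Proposition 2 gives one direction of (a). For the remaining claims, let $A$ be the free abelian group with basis $(e_a)_{a\in R\setminus\{0\}}$, and put $e_0=0$. For $\mathcal E$ regular on $(x,y)$, let
$$\delta_{\mathcal E}(x,y)=\sum_i\bigl(e_{\kappa_i(y)}-e_{\kappa_i(x)}\bigr).$$
Every element of $A$ is obtained from a profile of bases of types $(0,a)$, $(a,0)$ and $(0,0)$. The values of these bases outside $\{x,y\}$ can be chosen freely. By Lemma 2, $\delta_{\mathcal E}(x,y)=0$ implies $x\simeq_{\mathcal E}y$.

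*The order of $x$ and $y$ depends only on $\delta$.* Suppose $\delta_{\mathcal E}(x,y)=\delta_{\mathcal E'}(x,y)=u$, and choose $\mathcal F$ with $\delta_{\mathcal F}(x,y)=-u$. Both $\mathcal E\sqcup\mathcal F$ and $\mathcal E'\sqcup\mathcal F$ tie $x$ and $y$. By (C), both $\mathcal E$ and $\mathcal E'$ order them as $\mathcal E\sqcup\mathcal F\sqcup\mathcal E'$ does. We may therefore define $s_{xy}(u)$ to be $1$, $0$ or $-1$ according as $x\prec_{\mathcal E}y$, $x\simeq_{\mathcal E}y$ or $y\prec_{\mathcal E}x$.

*The function $s_{xy}$ does not depend on the pair.* Given $u$ and $z\notin\{x,y\}$, choose $\mathcal E$ with $\delta_{\mathcal E}(x,y)=u$ and $\kappa_i(z)=\kappa_i(y)$ for all $i$. Then $y\simeq_{\mathcal E}z$ and $\delta_{\mathcal E}(x,z)=u$, so $s_{xy}(u)=s_{xz}(u)$. Similarly, $s_{xy}=s_{zy}$. Since $|\Omega|\ge3$, these changes connect all ordered pairs of distinct interpretations. Write $s$ for the common function. From $s_{xy}=s_{yx}$ we get $s(-u)=-s(u)$.

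*Construction of the valuation.* Let $P=\{u\mid s(u)\ge0\}$. It is closed under addition by (A3), and $P\cup-P=A$. Hence $K=P\cap-P$ is a subgroup, and the image of $P$ is the nonnegative cone of a total group order on $G=A/K$. Put $f(a)=e_a+K$ for $a\in R$. For every $\mathcal E$ regular on $(x,y)$,
$$x\preceq_{\mathcal E}y\iff\sum_if(\kappa_i(x))\le\sum_if(\kappa_i(y)).$$
Applying (Sing) to a base of type $(a,b)$ with $a<b$ shows that $f$ is strictly increasing on $R$.

If $R=L$, then $\Delta=\Delta^f$. This proves (a), and also (b) in that case. Otherwise embed $G$ as $\{0\}\times G$ in the lexicographic product $\mathbb Z\times G$, and put $f(t)=(1,0)$. When $\mu$ entails the hard formulas, $\mathcal E$ is regular on every pair of models of $\mu$, and (b) follows. ∎

We can now describe all solutions of the ten postulates.

**Theorem 2** *An operator satisfies (P1)–(P10) iff it is induced by an assignment that satisfies (A1), (A3), the case $\alpha=t$ of (A4) (void if there is no greatest weight), and*

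**(A5)** *if $x$ satisfies all hard formulas of $\mathcal E$, then $\preceq_{\mathcal E}$ compares $x$ with every $y$ as $\Delta^{Lmin}$ does.*

*Moreover:*

*(a) $\Delta^{Lmin}$ is the only operator that satisfies (P1)–(P10) and (Hard).*

*(b) If $\Delta$ satisfies (P1)–(P10), then $\Delta_\mu(\mathcal E)\equiv\Delta^{Lmin}_\mu(\mathcal E)$ whenever the hard formulas of $\mathcal E$ are jointly consistent with $\mu$.*

*(c) (P1)–(P10) have exactly one solution iff $S$ has no greatest element.*

**Proof.** Let $\Delta$ satisfy (P1)–(P10), and hence (Sing). In view of Proposition 1, we need only show (A5). Let $x$ satisfy the hard formulas and let $y\neq x$. If $y$ violates a hard formula, then $x\prec_{\mathcal E}y$ by (2), as in the leximin order.

Otherwise, Theorem 1(b) with $\mu=\varphi_{\{x,y\}}$ shows that $x$ and $y$ are compared by sums of a valuation $f$. Cancel the common entries as in Definition 1. If nothing remains, the sums are equal. If not, let $a_1,\dots,a_k$ remain for $x$ and $b_1,\dots,b_k$ for $y$, and let $\mathcal F$ consist of bases of types $(a_j,b_j)$ on $(x,y)$. Theorem 1(b) also applies to $\mathcal F$, and the difference of the two sums is the same as for $\mathcal E$. So $\mathcal E$ and $\mathcal F$ order $x$ and $y$ alike. Since $\max_ja_j\ne\max_jb_j$, condition (2) for $\mathcal F$ says that the smaller maximum wins. This proves (A5).

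Conversely, consider an assignment with the stated properties. By (A5), if some model of $\mu$ satisfies the hard formulas, the minimal models of $\mu$ are those selected by $\Delta^{Lmin}$. This gives (A2). Together with Proposition 2, it also gives (A4) when $\alpha$ is not the greatest weight, because $x_1$ then satisfies the hard formulas. If the premise of (2) holds, then $x$ satisfies the hard formulas, so (2) follows from (A5). Thus (P1)–(P10) hold. The same observation about minimal models proves (b).

(a) The operator $\Delta^{Lmin}$ is additive and satisfies (2), so it satisfies the postulates. Any other solution is additive by Theorem 1(a). The cancellation argument above then applies to all pairs $x,y$ and identifies it with $\Delta^{Lmin}$.

(c) If there is no greatest weight, (Hard) is void and (a) applies. Otherwise, let $d(x,B)$ be the least Hamming distance from $x$ to a model of $B$, and put
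$$h_{\mathcal E}(x)=\sum_{i:\ \kappa_i(x)=t}d(x,B_i).$$
Order interpretations by increasing $h_{\mathcal E}$, and break ties by the leximin order. Conditions (A1) and (A3) are clear. (A5) holds because $h_{\mathcal E}(x)=0$ exactly when $x$ satisfies the hard formulas.

Suppose the hypotheses of (A4) hold with $\alpha=t$. Every model of $B_1$ or $B_2$ is a model of $\mu$ with multi-set of levels $\{0,t\}$. On each of $Mod(B_1^*)$ and $Mod(B_2^*)$, the minimum of $h_{\{B_1,B_2\}}$ equals the Hamming distance between these two sets. So the best models of the two bases are tied, and (A4) holds.

The induced operator therefore satisfies (P1)–(P10). For the single base $\{(p\wedge q,t)\}$ and $\mu=\neg p$, it returns $\neg p\wedge q$, whereas $\Delta^{Lmin}$ returns $\neg p$. ∎

The same representation locates the operator of [18].

**Theorem 3**

*(a) $\Delta^{Lex}$ is the only operator that satisfies (P1)–(P9), (Disj) and (Hard). It satisfies (P10) iff $|S|=1$.*

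*(b) An operator satisfies (P1)–(P9), (Sing), (Hard) and (Maj) iff it is $\Delta^f$ for a real-valued valuation $f$.*

**Proof.** (a) The operator $\Delta^{Lex}$ is additive and satisfies (3). Conversely, (Disj) implies (Sing), so any solution is additive by Theorem 1(a). Repeat the cancellation argument of Theorem 2 with (3) in place of (2). The interpretation with the smaller remaining minimum wins, which is the order of $\Delta^{Lex}$. If $|S|=1$, the two operators of Definition 1 coincide. If $|S|\ge2$, Example 1 violates (P10).

(b) For real $f$, (Maj) holds because $\Omega$ is finite. Conversely, write the operator as $\Delta^f$ by Theorem 1(a), with $G$ generated by $f(L)$. Fix $x\ne y$ and positive $g,g'\in G$. Choose $\mathcal E$ and $\mathcal F$ for which the penalty of $y$ minus that of $x$ is $-g$ and $g'$, respectively. (Maj) with $\mu=\varphi_{\{x,y\}}$ gives $kg'>g$ for some $k$. Thus $G$ is Archimedean. By Hölder's theorem, every Archimedean totally ordered group is order-isomorphic to a subgroup of $(\mathbb R,+)$ [9]. ∎

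We next justify our reading of (P9).

**Proposition 3** *If $|S|\ge2$, then $\Delta^{Lex}$ violates (P9°), and no operator satisfies (P1)–(P8), (P9°) and (P10).*

**Proof.** Let $a<b$ be weights, let $\mu=\top$, and let
$$B_1=\{(q,a),(p,b)\},\qquad B_2=\{(q,a),(q\to\neg p,a)\}.$$
The only conflict set is the three-element set $B_1\cup B_2$, and both of its degrees are $a$. So (P9°) applies. The values of $(\kappa_1,\kappa_2)$ at $pq=11,10,01,00$ are $(0,a)$, $(a,a)$, $(b,0)$, $(b,a)$. Both $\Delta^{Lex}$ and $\Delta^{Lmin}$ return $p\wedge q$, which is consistent with $B_1^*$ but not with $B_2^*$.

Since (P9°) implies (P9) and the hard formulas are consistent, Theorem 2(b) forces the same result for any operator satisfying the listed postulates. This contradicts (P9°). ∎

One motivation in [18] was the drowning effect, in which formulas unrelated to a conflict are lost. Theorem 2 shows that the postulates themselves force an instance of it.

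**Example 2** *Let $a<b$ be weights, $B_1=\{(p,a),(q,a)\}$, $B_2=\{(\neg p,b)\}$ and $\mu=\top$. By Theorem 2(b), every operator satisfying (P1)–(P10) returns exactly $\neg p$. Thus $q$ is lost, although it belongs to no conflict set.*

### 3.4 Computational complexity

Here the language varies with the input, so $\Delta$ denotes a family of operators, one for each finite language. MERGE($\Delta$) asks whether $\Delta_\mu(\mathcal E)\vdash\psi$, given $\mu$, $\psi$ and a profile $\mathcal E$ with rational weights. In [18], this problem is stated to be $\Delta_2^p$-complete for $\Delta^{Lex}$. We obtain a lower bound from the postulates alone.

**Proposition 4** *Suppose $S$ contains all rationals in $(0,1)$. Then MERGE($\Delta$) is $\Delta_2^p$-hard for every $\Delta$ satisfying (P1)–(P10), and MERGE($\Delta^{Lmin}$) is $\Delta_2^p$-complete.*

**Proof.** Given a satisfiable formula $\chi(p_1,\dots,p_k)$ with $k\ge2$, deciding whether its lexicographically greatest model satisfies $p_k$ is $\Delta_2^p$-hard [13]. Take $\mu=\chi$ and $B_j=\{(p_j,1/(j+1))\}$ for $j=1,\dots,k$. No formula is hard, so Theorem 2(b) gives $\Delta_\mu(\mathcal E)\equiv\Delta_\mu^{Lmin}(\mathcal E)$. The only model of this result is the lexicographically greatest model of $\chi$. Take $\psi=p_k$. Membership for $\Delta^{Lmin}$ follows from Proposition 5 and one further satisfiability test. ∎

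## 4 Syntactical Counterpart of the Lexicographic Operators

The two lexicographic operators can be computed by one procedure, run in opposite directions. It uses cardinality constraints, as in the compilation of lexicographic inference [1, 20].

Let $a_1>\dots>a_m$ be the weights occurring in $\mathcal E$. Let $\theta_{j,k}$ express that at most $k$ of the $n$ formulas $(B_i)_{\ge a_j}$ are false. Counting has uniform circuits of logarithmic depth [19], so $\theta_{j,k}$ can be written in polynomial time without new symbols.

**Algorithm 1**

**Data:** a profile $\mathcal E$, a consistent formula $\mu$, and an ordering of $\{1,\dots,m\}$.

1. Set $\phi:=\mu$.
2. For each $j$ in the given order, find by binary search the least $k\in\{0,\dots,n\}$ such that $\phi\wedge\theta_{j,k}$ is consistent, and set $\phi:=\phi\wedge\theta_{j,k}$.
3. Return $\phi$.

**Proposition 5** *Algorithm 1 returns $\Delta^{Lmin}_\mu(\mathcal E)$ for the order $1,\dots,m$, and $\Delta_\mu^{Lex}(\mathcal E)$ for the order $m,\dots,1$. It runs in polynomial time with at most $m\lceil\log_2(n+1)\rceil$ satisfiability tests.*

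**Proof.** Put $c_j(x)=|\{i\mid\kappa_i(x)\ge a_j\}|$. Then $x\models\theta_{j,k}$ iff $c_j(x)\le k$. So the algorithm minimizes the numbers $c_j$ lexicographically in the given order. Minimizing $(c_1,\dots,c_m)$ prefers fewer entries at the largest level where two multi-sets differ. Minimizing $(c_m,\dots,c_1)$ prefers more entries at the smallest such level. These are the two orders of Definition 1. Each binary search is over $n+1$ values. ∎

## 5 Compatibility with Propositional Merging

A propositional profile can be viewed as a possibilistic one by giving all formulas a common weight $a$. Let $\Delta^D$ select the models of $\mu$ that violate the fewest bases. This is the drastic operator, which satisfies the postulates (IC0)–(IC8) of [12]; see also [8].

**Proposition 6** *On profiles in which all formulas have weight $a$, every additive operator coincides with $\Delta^D$. If $a$ is not the greatest element of $S$, so does every operator satisfying (P1)–(P9) and (Sing).*

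**Proof.** The total penalty of $x$ is $f(a)$ times the number of bases it violates, and $f(a)>0$. For the second claim, apply Theorem 1(b), noting that no formula is hard. ∎

This explains the special role of the greatest weight. At that weight, distances between interpretations can still be used, as the operator in the proof of Theorem 2(c) shows. At any lower weight they cannot. A source can then rule out all but two interpretations by using a higher weight, and fairness must be settled between these two (Step 1 of Lemma 2).

## 6 Related Work

The closest work is [18], from which we take the framework, the ten postulates and $\Delta^{Lex}$. Its main result is a soundness statement for one operator. Theorems 1–3 correct that statement and give necessary and sufficient conditions. To our knowledge, no such characterization was known for these postulates. The studies in [2, 3] start from pointwise combination rules and examine which postulates they satisfy, whereas we derive pointwise aggregation from the postulates. A broad review of principles for fusion is given in [7], and postulates for prioritized merging in [5].

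The operators themselves are not new. For ranked epistemic states, Meyer [15] defines the orders underlying $\Delta^{Lmin}$ and $\Delta^{Lex}$, under the names $\Delta_{Gmax}$ and $\Delta_{Rls}$, as well as the sum of ranks. Their distance-based versions are studied in [8, 12].

Representation theorems by assignments are given in [12] and, for epistemic states, in [14]. Proposition 1 is of this kind. Such theorems do not determine the preorders, while Theorems 1 and 2 do so outside the stated exception. In the propositional case, a distance-based operator is characterized in [11] by adding an independence condition to the merging postulates.

Postulates (P5) and (P6) correspond to reinforcement in social choice. Deriving scores from reinforcement and neutrality goes back to Young [21] and Myerson [16], and Pivato [17] obtains scores in ordered abelian groups. The group construction in Theorem 1 follows this line of work. Likewise, passing from maximin to leximin by cancelling common entries is familiar from welfare economics, where the classical characterizations assume independence of irrelevant alternatives [4, 10]. The new ingredient here is Lemma 2, which obtains both neutrality and independence from the two-source fairness postulate without assuming either.

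## 7 Conclusion and Discussion

We have characterized the operators that satisfy the postulates of Qi, Du, Liu and Bell, for consistent sources whose formulas are kept distinct. The ten postulates determine leximin aggregation whenever the hard formulas are consistent with the constraints, and they determine it everywhere exactly when the scale has no greatest weight. With (Hard), the three conditions (P10), (Disj), and (Sing) together with (Maj) single out leximin, the original operator $\Delta^{Lex}$, and real-valued sums, respectively.

Two limitations remain. When hard formulas conflict and (Hard) is not imposed, Theorem 2 describes the solutions by conditions on preorders rather than by an explicit formula. The same is true of Proposition 1 for (P1)–(P9) alone. In addition, Lemma 2 uses a model of each base, so our uniqueness results make no claim about sources that are individually inconsistent.

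## References

[1] S. Benferhat, C. Cayrol, D. Dubois, J. Lang, and H. Prade. Inconsistency management and prioritized syntax-based entailment. In *Proc. IJCAI*, 1993.

[2] S. Benferhat, D. Dubois, S. Kaci, and H. Prade. A principled analysis of merging operations in possibilistic logic. In *Proc. UAI*, 2000. arXiv:1301.3835.

[3] S. Benferhat and S. Kaci. Fusion of possibilistic knowledge bases from a postulate point of view. *International Journal of Approximate Reasoning*, 33, 2003.

[4] C. d'Aspremont and L. Gevers. Equity and the informational basis of collective choice. *Review of Economic Studies*, 44, 1977.

[5] J. Delgrande, D. Dubois, and J. Lang. Iterated revision as prioritized merging. In *Proc. KR*, 2006.

[6] D. Dubois, J. Lang, and H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, vol. 3. Oxford University Press, 1994.

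[7] D. Dubois, W. Liu, J. Ma, and H. Prade. The basic principles of uncertain information fusion. *Information Fusion*, 32:12–39, 2016.

[8] P. Everaere, S. Konieczny, and P. Marquis. Disjunctive merging: Quota and Gmin merging operators. *Artificial Intelligence*, 174, 2010.

[9] L. Fuchs. *Partially Ordered Algebraic Systems*. Pergamon Press, 1963.

[10] P. J. Hammond. Equity, Arrow's conditions, and Rawls' difference principle. *Econometrica*, 44, 1976.

[11] S. Konieczny, P. Marquis, and N. Schwind. Belief base rationalization for propositional merging. In *Proc. IJCAI*, 2011.

[12] S. Konieczny and R. Pino Pérez. Merging information under constraints: A logical framework. *Journal of Logic and Computation*, 12, 2002.

[13] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36, 1988.

[14] A. Mata Díaz and R. Pino Pérez. Impossibility in belief merging. arXiv:1606.04589, 2016.

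[15] T. Meyer. On the semantics of merging. arXiv:cs/0003015, 2000.

[16] R. B. Myerson. Axiomatic derivation of scoring rules without the ordering assumption. *Social Choice and Welfare*, 12, 1995.

[17] M. Pivato. Variable-population voting rules. *Journal of Mathematical Economics*, 49, 2013.

[18] G. Qi, J. Du, W. Liu, and D. Bell. Merging knowledge bases in possibilistic logic by lexicographic aggregation. In *Proc. UAI*, 2010. arXiv:1203.3508.

[19] I. Wegener. *The Complexity of Boolean Functions*. Wiley-Teubner, 1987.

[20] S. Yahi and S. Benferhat. Compiling the lexicographic inference using Boolean cardinality constraints. In *Advances in Artificial Intelligence*. Springer, 2009.

[21] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28:824–838, 1975.
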